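\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{assumpt}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\def\EE{\mathbb E}
\def\RR{\mathbb R}
\def\UU{\mathbb U}
\def\Cc{\mathcal C}
\def\Mc{\mathcal M}
\def\Pc{\mathcal P}
\def\Qc{\mathcal Q}
\def\Sc{\mathcal S}
\def\Vc{\mathcal V}
\def\Xc{\mathcal X}
\def\Zc{\mathcal Z}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{On the estimation of conditional Kendall's tau and other conditional functionals: a dichotomy of minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

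\begin{document}
\maketitle

\begin{abstract}
We determine the cost of a rough conditional law when a smooth feature of it, such as conditional Kendall's tau, has to be estimated. For the target of every conditional U-statistic with a bounded kernel, and for every smooth function of such targets without critical points, the minimax rate is one of two explicit rates. This holds in all dimensions and for all H\"older exponents. Functionals with flat level sets have the usual regression rate, however rough the law is. All the others share a single rate, so far known for variance functions and treatment effects. Kendall's tau and Spearman's rho belong to the second group.
\end{abstract}

\section{Introduction}

Rank-based dependence measures owe much of their success to their indifference to the margins. For a bivariate density $P$, Kendall's tau is
\begin{equation}
\tau(P):=\iint \sgn(x_1-y_1)\,\sgn(x_2-y_2)\,P(x)P(y)\,dx\,dy,
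\label{eq:tau}
\end{equation}
and it is a function of the copula of $P$ alone. If $X=(X_1,X_2)$ is observed with a $p$-dimensional covariate $Z$, and $P_z$ is the law of $X$ given $Z=z$, the curve $z\mapsto\tau(P_z)$ is the conditional Kendall's tau. Its kernel estimators were introduced in \cite{GVO,VOG}. They are instances of Stute's conditional U-statistics \cite{Stute,DM}.

Derumigny and Fermanian \cite{DF} analyzed these estimators directly, with the aim of dispensing with assumptions on the conditional margins. Their consistency statement asks only for the continuity of the target and of the density of $Z$. Their rates, on the other hand, are driven by the smoothness in $z$ of the whole joint density, margins included. This leaves a basic question open. \emph{Is the smoothness of the target enough, or must one pay for the rest of the conditional law?} For a conditional mean, it is enough. The same question can be asked for any curve $\theta(z)=T(P_z)$, where $T$ is a real functional.

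We answer it for smooth functions of expectations of U-statistics. Let $\theta$ be $\gamma$-smooth, and let the joint density be only $\beta$-smooth in $z$, with $0<\beta\le\gamma$. Under a mild nondegeneracy condition, which is not needed for conditional U-statistics themselves, Theorem~\ref{thm:main} shows that the minimax rate is either
\begin{equation}
n^{-\gamma/(2\gamma+p)}
\qquad\text{or}\qquad
r_n:=\max\Big\{n^{-\gamma/(2\gamma+p)},\ n^{-1/\left(1+\frac{p}{2\gamma}+\frac{p}{4\beta}\right)}\Big\}.
\label{eq:rates}
\end{equation}
The two rates differ when $\beta<p\gamma/(4\gamma+2p)$. Which one applies does not depend on $(p,\beta,\gamma)$, but only on the shape of the level sets of $T$. In the nondegenerate case, the first rate holds if and only if these sets are convex. This condition is familiar in forecasting: it is necessary for $T$ to minimize an expected loss, that is, to be \emph{elicitable} \cite{Osband,Gneiting}, and it is sufficient under regularity conditions \cite{Steinwart}. For Kendall's tau, the rate is $r_n$, even when the conditional copula is smooth and a single margin is rough. The kernel estimators miss this rate as soon as $\beta<\gamma/2$.

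The rate $r_n$ is known for two particular functionals. Shen et al.~\cite{Shen} found it for the variance function with $p=1$. Kennedy et al.~\cite{Kennedy} found it for the conditional average treatment effect. Hou and Li \cite{HL} extended the latter result to the uniform design, and Liu and Neykov \cite{LN} to global losses. Their estimators exploit estimating equations that are quadratic in one or two regression functions. To our knowledge, no such rate was available for conditional U-statistics, where the nuisance is an entire distribution, and the functionals that escape it had not been characterized.

Several of our tools are classical. Expansions around a pilot and truncated higher-order U-statistics come from the estimation of integral functionals \cite{BM,KP,Robins}. In the flat case, we use tests between convex sets, following Le Cam and Birg\'e \cite{LeCam,Birge}; see also \cite{DL}. As in \cite{Shen,Kennedy}, our lower bound hides a bump of the target behind fast random oscillations. As in \cite{AL}, the likelihood is factorized over clusters of design points. What makes the argument work for a general $T$ is to let a stationary field move along a level set.

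Our setting should be distinguished from that of a merely bounded design density, where slower rates can occur \cite{AL,HL}. As in \cite{DF}, the density of $Z$ is unknown but as smooth as the joint density. We use a single nuisance exponent, and $\beta$ and $\gamma$ are given.

Section~\ref{sec:def} presents the two types of functionals and the estimator. Section~\ref{sec:results} contains the risk bounds and the main theorem. Section~\ref{sec:appl} applies them to dependence measures. The appendix gathers the proofs.

\section{Definition of the functionals and of their estimators}
\label{sec:def}

Let $\mu$ be a $\sigma$-finite measure on a space $\Xc$, let $\|\cdot\|$ be the norm of $L^1(\mu)$, and let $\Pc$ be any convex set of probability densities. Set $\Zc:=[0,1]^p$, and denote the maximum norm of a vector by $|\cdot|$. We observe an i.i.d.\ sample $(X_i,Z_i)$, $i=1,\dots,n$, with joint density
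\[
\nu_z(x):=f_Z(z)P_z(x),\qquad z\in\Zc,\quad P_z\in\Pc .
\]
The target is $\theta(z):=T(P_z)$, for a known map $T:\Pc\to\RR$. For a bounded measurable kernel $G$ on $\Xc^M$, write
\[
G[u_1,\dots,u_M]:=\int G(x_1,\dots,x_M)\prod_{k=1}^M u_k(x_k)\,\mu(dx_k),
\qquad G[u]:=G[u,\dots,u].
\]
We call $P\mapsto G[P]$ a \emph{U-parameter}.

\begin{assumpt}
\label{as:T}
$T$ is not constant on $\Pc$, and $T(P)=\Psi(g_1[P],\dots,g_d[P])$ for some bounded kernels $g_1,\dots,g_d$ on $\Xc^m$ and some $\Psi\in C^\infty(\RR^d)$.
\end{assumpt}

\begin{assumpt}
\label{as:f}
We have $f_{\min}\le f_Z\le f_{\max}$ on $\Zc$, for given constants $0<f_{\min}\le1\le f_{\max}$.
\end{assumpt}

Under Assumption~\ref{as:T}, $T$ is Lipschitz on $\Pc$. It extends to $L^1(\mu)$, and it is $C^\infty$ on every finite-dimensional affine subspace. A \emph{critical point} is a $P\in\Pc$ at which the derivative of $T$ in the direction $Q-P$ vanishes for every $Q\in\Pc$. The next two notions make sense without Assumption~\ref{as:T}.

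\begin{itemize}
\item $T$ is \emph{flat} if $T=\pi\circ\lambda$, where $\pi$ is a polynomial and $\lambda:\Pc\to\RR$ is Lipschitz with convex level sets. The main case is $T=\lambda$. The polynomial allows for examples such as a squared mean.

\item $T$ is \emph{curved} if there are a family $Q_{s,t}=P_0+sU+tV$, contained in $\Pc$ for $(s,t)$ near $(0,0)$, and a $C^\infty$ function $\chi$ with $\chi(0)=\chi'(0)=0\neq\chi''(0)$, such that, near zero,
\[
s\mapsto T(Q_{s,\chi(s)})\ \text{is constant},\qquad
t\mapsto T(Q_{0,t})\ \text{is $C^\infty$ with a nonzero derivative}.
\]
\end{itemize}
Under Assumption~\ref{as:T}, by the implicit function theorem, such a $\chi$ exists whenever
\begin{equation}
T'(U)=0,\qquad T'(V)\ne0,\qquad T''(U,U)\neq0\qquad\text{at }P_0.
\label{eq:curv}
\end{equation}

\begin{prop}[Classification]
\label{prop:class}
Let Assumption~\ref{as:T} hold, and suppose that $T$ is not curved.
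\begin{enumerate}[(i)]
\item If $T$ has no critical point, then its level sets are convex.
\item If $T$ is a U-parameter, then $T(P)=\pi(\int\phi P\,d\mu)$ for a polynomial $\pi$ and a bounded function $\phi$.
\end{enumerate}
In both cases, $T$ is flat.
\end{prop}

See~\ref{pf:class} for the proof. We now define an estimator of $\theta(z_0)$ for every $T$ that satisfies Assumption~\ref{as:T}. A second one, for flat functionals, is built in~\ref{pf:flat}.

Set $\ell:=\lceil\gamma\rceil-1$. Choose integers $J\ge0$ and $N\ge1$, and a bandwidth $H$ such that $1/H$ is an integer and $nH^p\ge1$. Split $\Zc$ into cubes of side $H$, and let $W$ be the one that contains $z_0$. Let $w$ be the polynomial of degree at most $\ell$ such that $\int_W wq=q(z_0)$ for every polynomial $q$ of degree at most $\ell$. By scaling, $|w|\le CH^{-p}$ on $W$.

The first step is to estimate, for a bounded kernel $G$ of order $M$, the local average
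\[
I(G):=\int_W w(z)\,G[\nu_z]\,dz .
\]
Set $h_0:=H/\lceil Hn^{1/p}\rceil\in[n^{-1/p}/2,\,n^{-1/p}]$ and $h_j:=2^{-j}h_0$. Split $W$ into cells of side $h_j$. Let $\Pi_j$ be the orthogonal projection of $L^2(W)$ onto the functions that are polynomials of degree at most $M\ell$ on each cell. Put $D_0:=\Pi_0$ and $D_j:=\Pi_j-\Pi_{j-1}$. We identify these operators with their kernels, extended by zero outside $W\times W$. For kernels $A_1,\dots,A_M$, define
\[
\UU(A_1,\dots,A_M):=\frac{(n-M)!}{n!}\sum_{i_1,\dots,i_M\text{ distinct}}G(X_{i_1},\dots,X_{i_M})\int_W w(z)\prod_{k=1}^M A_k(z,Z_{i_k})\,dz .
\]
Let $\mathcal J$ be the set of $(j_1,\dots,j_M)\in\{0,\dots,J\}^M$ that have at most two nonzero entries or satisfy $\sum_kj_k\le J$. Then
\begin{equation}
\hat I(G):=\sum_{(j_1,\dots,j_M)\in\mathcal J}\UU(D_{j_1},\dots,D_{j_M}).
\label{eq:Ihat}
\end{equation}
For the kernel in (\ref{eq:tau}), this is $\UU(\Pi_J,\Pi_J)$, a weighted sum of concordance signs over the pairs that share a cell of side $h_J$. Close pairs also appear in \cite{DF}, where they serve for cross-validation.

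The second step reduces $T$ to such averages. Set $g_0:=1$ on $\Xc^m$ and
\[
\eta(z):=(g_0[\nu_z],\dots,g_d[\nu_z])=f_Z(z)^m\,(1,g_1[P_z],\dots,g_d[P_z]).
\]
This vector lies in a known compact subset of $\{y_0>0\}$. Fix a compactly supported $\Phi\in C^\infty(\RR^{d+1})$ that equals $\Psi(y_1/y_0,\dots,y_d/y_0)$ on this set, so that $\theta=\Phi\circ\eta$. Let $n_W$ be the number of $Z_i$ in $W$. Group the corresponding $X_i$, in their order of appearance, into $\lfloor n_W/m\rfloor$ disjoint $m$-tuples. Let $\hat g_k$ be the average of $g_k$ over these tuples, or zero if there is none. The pilot is
\[
\hat\eta:=\big(n_W/(nH^p)\big)^m\,(1,\hat g_1,\dots,\hat g_d).
\]
Write the Taylor polynomial of order $N$ of $\Phi$ at $\hat\eta$ as $\sum_\alpha\hat c_\alpha y^\alpha$. Each monomial $\eta(z)^\alpha$ equals $G_\alpha[\nu_z]$, where $G_\alpha$ is a tensor product of the $g_k$. With $\hat I(G_0)=I(G_0):=1$, the estimator is
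\begin{equation}
\hat\theta(z_0):=\sum_\alpha\hat c_\alpha\,\hat I(G_\alpha).
\label{eq:thetahat}
\end{equation}

\section{Theoretical results}
\label{sec:results}

\subsection{Finite distance bounds}

Let $s>0$ and $k:=\lceil s\rceil-1$. A function on $\Zc$, with values in $\RR$ or in $L^1(\mu)$, is \emph{$s$-smooth with constant $L$} if its partial derivatives of orders $1,\dots,k$ are bounded in norm by $L$, and those of order $k$ are $(s-k)$-H\"older with constant $L$. Fix $L>0$.

\begin{assumpt}
\label{as:theta}
The target $\theta$ is $\gamma$-smooth with constant $L$.
\end{assumpt}

\begin{assumpt}
\label{as:nu}
The map $z\mapsto\nu_z\in L^1(\mu)$ is $\beta$-smooth with constant $L$.
\end{assumpt}

The latter is a H\"older counterpart of Assumption 3.4 in \cite{DF}. It requires no regularity in $x$. We always take $0<\beta\le\gamma$. This loses nothing, because $\Phi\circ\eta$ is at least as smooth as $\nu$.

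Let $\Mc(\beta,\gamma)$ be the set of laws that satisfy Assumptions~\ref{as:f}, \ref{as:theta} and~\ref{as:nu}. Let $\Mc(0,\gamma)$ be the larger set obtained by dropping Assumption~\ref{as:nu}. The positive constants $c$ and $C$ may change from line to line. They may depend on the functional, the kernels and the parameters of the model, but never on $n$, $H$, $J$, $z_0$ or the law.

\begin{prop}[Local averages]
\label{prop:I}
Under Assumptions~\ref{as:f} and~\ref{as:nu}, for every bounded kernel $G$ of order $M\le n$,
\[
\EE\big[(\hat I(G)-I(G))^2\big]^{1/2}\le C\Big(h_J^{2\beta}+(J+1)^Mn^{-2\beta/p}h_J^\beta+(n^2H^ph_J^p)^{-1/2}\Big).
\]
\end{prop}

The proof is in~\ref{pf:I}. The middle term turns out to be negligible, so that a kernel of any order costs no more than a kernel of order two.

\begin{prop}[General upper bound]
\label{prop:upper}
Let Assumption~\ref{as:T} hold. Take $H=1/\lceil r_n^{-1/\gamma}\rceil$ and $N=\lceil2\gamma/\min(\beta,1)\rceil$, and let $J\ge 0$ be the smallest integer such that $h_J^{2\beta}\le r_n$. For $n$ large enough, every law in $\Mc(\beta,\gamma)$ and every $z_0\in\Zc$, the estimator (\ref{eq:thetahat}) satisfies
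\[
\EE|\hat\theta(z_0)-\theta(z_0)|\le Cr_n .
\]
\end{prop}

\begin{prop}[Upper bound for flat functionals]
\label{prop:flat}
If $T$ is flat, there is an estimator $\tilde\theta$ such that
\[
\EE|\tilde\theta(z_0)-\theta(z_0)|\le Cn^{-\gamma/(2\gamma+p)}
\]
for every $z_0\in\Zc$ and every law in $\Mc(0,\gamma)$ for which $z\mapsto P_z\in L^1(\mu)$ is continuous. If $T$ itself has convex level sets, this continuity is not needed.
\end{prop}

These two results are established in~\ref{pf:upper} and~\ref{pf:flat}.

\subsection{Asymptotic behavior of the minimax risk}

Fix any probability measure $\Lambda$ on $\Zc$, and set
\[
R_n(\beta,\gamma):=\inf_{\hat\theta}\ \sup_{\Mc(\beta,\gamma)}\ \EE\int|\hat\theta(z)-\theta(z)|\,\Lambda(dz),
\]
where the infimum runs over all estimators. A Dirac mass gives the pointwise risk, and the Lebesgue measure gives the integrated risk.

\begin{prop}[Lower bounds]
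\label{prop:lower}
The following bounds hold for $n$ large enough, even if $Z$ is known to be uniform.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{as:T}, $R_n(\beta,\gamma)\ge cn^{-\gamma/(2\gamma+p)}$.
\item For every curved functional, $R_n(\beta,\gamma)\ge cr_n$.
\item For every functional with a nonconvex level set, $R_n(0,\gamma)\ge c$.
\end{enumerate}
\end{prop}

This is shown in~\ref{pf:lower}. Since $z\mapsto P_z$ is continuous in $\Mc(\beta,\gamma)$, Propositions~\ref{prop:class} and~\ref{prop:upper}--\ref{prop:lower} give our main result.

\begin{thm}[Dichotomy]
\label{thm:main}
Under Assumption~\ref{as:T}, for every $p\ge1$ and all $0<\beta\le\gamma$,
\[
R_n(\beta,\gamma)\asymp
\begin{cases}
n^{-\gamma/(2\gamma+p)}&\text{if $T$ is flat},\\[1mm]
\max\Big\{n^{-\gamma/(2\gamma+p)},\ n^{-1/\left(1+\frac p{2\gamma}+\frac p{4\beta}\right)}\Big\}&\text{if $T$ is curved}.
\end{cases}
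\]
In particular:
\begin{enumerate}[(i)]
\item If $T$ has no critical point, the first rate applies when its level sets are convex, and the second one applies otherwise.
\item If $T$ is a U-parameter, the first rate applies when $T$ is a polynomial in the expectation of a single bounded function, and the second one applies otherwise.
\end{enumerate}
\end{thm}

When nothing is assumed about the variations of the conditional law, Propositions~\ref{prop:flat} and~\ref{prop:lower}(iii) give an all-or-nothing statement. It requires no differentiability of $T$.

\begin{cor}
\label{cor:zero}
Let $T$ be Lipschitz on $\Pc$. If its level sets are convex, then $R_n(0,\gamma)=O(n^{-\gamma/(2\gamma+p)})$. Otherwise, $R_n(0,\gamma)$ does not tend to zero.
\end{cor}

\begin{rem}
A mean is flat, and so is a ratio of two means whose denominator stays away from zero. The variance of a density on $[0,1]$ is curved. So is the treatment effect $\EE[Y|A=1]-\EE[Y|A=0]$, for $X=(A,Y)\in\{0,1\}^2$ and $\EE A\in[\epsilon,1-\epsilon]$ with $0<\epsilon<1/2$. Indeed, it has no critical point, and confounding says precisely that a mixture of two laws with no effect may show an effect. Within Assumption~\ref{as:T}, a functional can escape the theorem only if it has critical points and is not a U-parameter. Its rate then still lies between the two rates in (\ref{eq:rates}).
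\end{rem}

\section{Application to conditional dependence measures}
\label{sec:appl}

Let $\mu$ be the Lebesgue measure on $\RR^2$. Kendall's tau and Spearman's rho are U-parameters of orders two and three. Recall that the Farlie--Gumbel--Morgenstern (FGM) copula with parameter $t$ has density $1+t(2x_1-1)(2x_2-1)$.

\begin{prop}
\label{prop:kendall}
\begin{enumerate}[(i)]
\item Let $\Pc$ be the set of all bivariate densities. For Kendall's tau and for Spearman's rho, $R_n(\beta,\gamma)\asymp r_n$. This remains true if the conditional copula is known to be FGM with a $\gamma$-smooth parameter. The lower bound holds for every function of the copula that is $C^\infty$ along the FGM family with a nonzero derivative at independence, such as Blomqvist's beta and Gini's gamma.
\item For Kendall's tau, the rate is still $r_n$ if the conditional copula density is $\gamma$-smooth in $z$ and the second conditional margin is known to be uniform.
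\item If both conditional margins are known to be uniform, the rate becomes $n^{-\gamma/(2\gamma+p)}$ for Spearman's rho, but it remains $r_n$ for Kendall's tau.
\end{enumerate}
\end{prop}

The proof is given in~\ref{pf:kendall}. Thus a dependence measure may be free of the margins while its estimation is not. Part (i) rests on the densities
\begin{equation}
Q_{s,t}(x):=1+s(2x_1-1)+s(2x_2-1)+t(2x_1-1)(2x_2-1),\qquad x\in[0,1]^2,
\label{eq:fgm}
\end{equation}
for which $\tau(Q_{s,t})=2(t-s^2)/9$.

\begin{rem}
The same family shows the limits of the kernel estimators of \cite{DF}. Take a uniform design, an interior point $z_0$, a bounded, symmetric, compactly supported kernel $K$ with $\int K=1$, and $h\to0$ with $nh^p\to\infty$. Let $P_z=Q_{s(z),s(z)^2}$, so that $\theta\equiv0$. By Lemma~\ref{lem:hoeffding} below, these estimators equal
\[
\frac29\Big\{\int K(u)\,s(z_0+hu)^2du-\Big(\int K(u)\,s(z_0+hu)\,du\Big)^2\Big\}+O_P\big((nh^p)^{-1/2}\big).
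\]
With $p=1$ and $s(z)=\sin(1/(z-z_0))$, the limit is $1/9$, by the Riemann--Lebesgue lemma. Hence Proposition 7 of \cite{DF} needs a further hypothesis, such as the continuity of $z\mapsto P_z$.

With $s(z)=ch^\beta\sin(k(z-z_0)_1/h)$, where $k$ is large and $c$ is small, the law is in $\Mc(\beta,\gamma)$ and the first term is of order $h^{2\beta}$. With $s=0$, the fluctuations are of exact order $(nh^p)^{-1/2}$. No such bandwidth sequence therefore does better than $n^{-2\beta/(4\beta+p)}$, which exceeds $r_n$ by a power of $n$ when $\beta<\gamma/2$.
\end{rem}

\appendix
\section{Proofs}

We use the following consequence of Hoeffding's variance formula \cite{Hoeffding}. It follows by symmetrizing $u$, since the conditional expectations of the symmetrized kernel are averages of the $u_S$.

\begin{lemma}
\label{lem:hoeffding}
Let $O_1,\dots,O_n$ be i.i.d., and let $u(O_1,\dots,O_M)$ be square integrable, with $M\le n$. For $S\subset\{1,\dots,M\}$, set $u_S:=\EE[u\,|\,O_k,\,k\in S]$. The average of $u(O_{i_1},\dots,O_{i_M})$ over distinct indices has variance at most $C_M\sum_{S\ne\emptyset}n^{-\#S}\,\EE[u_S^2]$.
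\end{lemma}

\subsection{Proof of Proposition~\ref{prop:class}}
\label{pf:class}

For a polytope $\Sc\subset\Pc$, we identify its affine hull with a Euclidean space. Gradients and interiors refer to this space.

\begin{lemma}
\label{lem:segment}
Suppose that $T$ is not curved. Let $t\mapsto P+tU$ describe a closed segment in the interior of $\Sc$ on which $\nabla T\ne0$. If the derivative of $\psi(t):=T(P+tU)$ vanishes somewhere, then $\psi$ is constant.
\end{lemma}

\emph{Proof:} At each point of the segment, set $V:=\nabla T/\langle\nabla T,\nabla T\rangle$ and $U_0:=U-\psi'V$. Then $T'(V)=1$ and $T'(U_0)=0$. Since (\ref{eq:curv}) cannot hold, $T''(U_0,U_0)=0$. Therefore
\[
\psi''=T''(U,U)=\psi'\,\big\{2T''(U_0,V)+\psi'\,T''(V,V)\big\}.
\]
The bracket is continuous in $t$. Thus $\psi'$ solves a homogeneous linear differential equation, and it vanishes everywhere if it vanishes once. $\Box$

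\medskip
(i) Suppose that a level set is not convex. Then there is a segment $\Sigma\subset\Pc$ with an inner point at which $T$ is strictly above, or strictly below, its values at both ends. For each $P\in\Sigma$, choose $Q\in\Pc$ such that the derivative in the direction $Q-P$ is nonzero at $P$, and hence near $P$ on $\Sigma$. By compactness, finitely many of these $Q$ span with $\Sigma$ a polytope $\Sc$ for which $\nabla T\neq0$ on $\Sigma$.

Contract $\Sigma$ slightly towards an interior point of $\Sc$. The new segment lies in the interior of $\Sc$, the gradient does not vanish on it, and the strict inequalities persist. On this segment, $T$ has an inner extremum without being constant. This contradicts Lemma~\ref{lem:segment}.

\medskip
(ii) Fix $P_0,P_1\in\Pc$ with $T(P_0)\ne T(P_1)$. Then $\pi(t):=T(P_0+t(P_1-P_0))$ is a nonconstant polynomial. Let $\Sc\subset\Pc$ be any polytope that contains $P_0$ and $P_1$. On its affine hull, $T$ is a nonconstant polynomial.

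Let $P$ be an interior point of $\Sc$ with $\nabla T(P)\ne0$. By Lemma~\ref{lem:segment}, $T$ is constant near $P$ on every line through $P$ that is orthogonal to $\nabla T(P)$. Being a polynomial, it is constant on the whole hyperplane $P+\nabla T(P)^\perp$. If $Q$ is another such point and $T(Q)\neq T(P)$, the two hyperplanes are disjoint, hence parallel. For a fixed $P$, these points $Q$ are dense in $\Sc$. Consequently, $\nabla T$ is everywhere parallel to $\nabla T(P)$, and $T$ factors through an affine function $\lambda_\Sc$.

This function is unique once we require $\lambda_\Sc(P_0)=0$ and $\lambda_\Sc(P_1)=1$, and then $T=\pi\circ\lambda_\Sc$. By uniqueness, the $\lambda_\Sc$ are the restrictions of one affine function $\lambda$ on the affine hull of $\Pc$. If $P_0+U$ is in this hull and $\|U\|\le1$, then $|\pi(\lambda(P_0+U))|=|T(P_0+U)|\le C$. As $\pi$ is not constant, $\lambda(P_0+U)$ is bounded too. The Hahn--Banach theorem now gives $\lambda(P)=\int\phi P\,d\mu$ with $\phi$ bounded, the additive constant being absorbed in $\phi$. $\Box$

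\subsection{Proof of Proposition~\ref{prop:I}}
\label{pf:I}

Say that a kernel $A$ has \emph{level $j$} if $|A(z,z')|\le Ch_j^{-p}\one\{|z-z'|\le2h_j\}$. By scaling, $\Pi_j$ and $D_j$ have level $j$.

\begin{lemma}
\label{lem:var}
If $A_1,\dots,A_M$ have levels $j_1,\dots,j_M$, then
\[
\Var\UU(A_1,\dots,A_M)\le\frac{C}{nH^p}\,2^{p(\sum_kj_k-\max_kj_k)}.
\]
\end{lemma}

\emph{Proof:} Apply Lemma~\ref{lem:hoeffding} with $O_k=(X_k,Z_k)$. Since $G$ is bounded, $|w|\le CH^{-p}$ and $\EE|A_k(z,Z)|\le C$, we have
\[
|u_S|\le b_S:=CH^{-p}\int_W\prod_{k\in S}h_{j_k}^{-p}\one\{|z-Z_k|\le2h_{j_k}\}\,dz .
\]
Clearly $\EE b_S\le C$. Let $k^*$ maximize $j_k$ over $S$. Integrating the factor $k^*$ and bounding the others gives $b_S\le CH^{-p}\prod_{k\in S\setminus\{k^*\}}h_{j_k}^{-p}$. Hence
\[
n^{-\#S}\,\EE[u_S^2]\le\frac C{nH^p}\prod_{k\in S\setminus\{k^*\}}\frac1{nh_{j_k}^p}\le\frac C{nH^p}\prod_{k\in S\setminus\{k^*\}}2^{pj_k}.
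\]
The last product is largest when $S=\{1,\dots,M\}$. $\Box$

\medskip
We first bound the variance of $\hat I(G)$. Group the indices with at most two nonzero entries according to the positions of these entries. Each group sums to a statistic $\UU$ in which at most two arguments are $\Pi_J-\Pi_0$ and the others are $\Pi_0$. By multilinearity and Lemma~\ref{lem:var}, its standard deviation is at most $C\sigma$, where
\[
\sigma^2:=2^{pJ}/(nH^p)\le(n^2H^ph_J^p)^{-1}.
\]
The number of groups depends only on $M$. Every other index in $\mathcal J$ satisfies $\sum_kj_k\le J$, and contributes a standard deviation of at most $C\sigma2^{-p\max_kj_k/2}$. These contributions sum to at most $C\sigma\sum_{j\ge0}(j+1)^M2^{-pj/2}\le C\sigma$.

We turn to the bias. By independence,
\[
\EE\,\UU(A_1,\dots,A_M)=\int_Ww(z)\,G[(A_1\nu)_z,\dots,(A_M\nu)_z]\,dz .
\]
On each cell of side $h_j$, $\nu$ is within $Ch_j^\beta$ of its Taylor polynomial of degree $\lceil\beta\rceil-1\le\ell$. The operator $\Pi_j$ reproduces this polynomial and is bounded for the supremum norm. Thus, uniformly on $W$,
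\begin{equation}
\|\nu-\Pi_j\nu\|\le Ch_j^\beta,\qquad\|D_0\nu\|\le C,\qquad\|D_j\nu\|\le Ch_j^\beta\quad(j\ge1).
\label{eq:approx}
\end{equation}
If the sum (\ref{eq:Ihat}) ran over all of $\{0,\dots,J\}^M$, its expectation would be $I_J:=\int_Ww\,G[\Pi_J\nu]$. An omitted index has at least three nonzero entries, and their sum exceeds $J$. By (\ref{eq:approx}), its contribution is at most $Ch_0^{3\beta}2^{-\beta J}=Ch_0^{2\beta}h_J^\beta$. Therefore
\[
|\EE\hat I(G)-I_J|\le C(J+1)^Mn^{-2\beta/p}h_J^\beta .
\]
Finally, set $\rho:=\nu-\Pi_J\nu$, and let $\tilde\nu$ be the piecewise Taylor polynomial at level $J$. By multilinearity and (\ref{eq:approx}),
\[
G[\nu]-G[\Pi_J\nu]=\sum_{k=1}^MG[\tilde\nu,\dots,\tilde\nu,\rho,\tilde\nu,\dots,\tilde\nu]+O(h_J^{2\beta}),
\]
with $\rho$ in position $k$. On a cell, the product of $w$ with the $k$-th term is a finite sum of functions $q(z)\Gamma(\rho_z)$. Here $q$ is a polynomial of degree at most $M\ell$, and $\Gamma$ is a bounded linear form on $L^1(\mu)$. Such a function integrates to zero over the cell, because $\Gamma(\rho)=\Gamma(\nu)-\Pi_J\Gamma(\nu)$. Since $\int_W|w|\le C$, we obtain $|I(G)-I_J|\le Ch_J^{2\beta}$. $\Box$

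\subsection{Proof of Proposition~\ref{prop:upper}}
\label{pf:upper}

Write $r=r_n$. By definition, $nr^{2+p/\gamma}\ge1$ and $n^2r^{2+p/\gamma+p/(2\beta)}\ge1$. The first inequality gives $nH^p\ge cr^{-2}$, which exceeds one for large $n$. We also have
\begin{equation}
n^2H^ph_J^p\ge cr^{-2}.
\label{eq:pairs}
\end{equation}
Indeed, if $J=0$, then $nh_0^p\ge2^{-p}$. If $J\ge1$, then $h_J>r^{1/(2\beta)}/2$, and the second inequality applies. In particular, $n^{-2/p}\le CHh_J$ and $J=O(\log n)$. The middle term in Proposition~\ref{prop:I} is then at most $C(\log n)^MH^\beta h_J^{2\beta}=o(r)$. Together with (\ref{eq:pairs}), this shows that $\EE|\hat I(G_\alpha)-I(G_\alpha)|\le Cr$ for each of the finitely many $\alpha$.

Now decompose
\[
\hat\theta(z_0)-\theta(z_0)=\sum_\alpha\hat c_\alpha\big(\hat I(G_\alpha)-I(G_\alpha)\big)+\int_Ww\Big(\sum_\alpha\hat c_\alpha\eta^\alpha-\Phi(\eta)\Big)+\Big(\int_Ww\theta-\theta(z_0)\Big).
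\]
Since $\Phi$ has compact support, the $\hat c_\alpha$ are bounded by a constant. The first term is therefore $O(r)$ in mean. The third one is $O(H^\gamma)=O(r)$, because $w$ reproduces the Taylor polynomial of $\theta$. The second one is at most $C\min\{1,\sup_W|\hat\eta-\eta|^{N+1}\}$.

To control the pilot, set $b:=\min(\beta,1)/(2\gamma)\le1/2$, $\bar\nu:=H^{-p}\int_W\nu_z\,dz$ and $\bar f:=\|\bar\nu\|$. On $W$, we have $\|\nu_z-\bar\nu\|\le CH^{\min(\beta,1)}\le Cr^b$. The count $n_W$ is binomial with mean $nH^p\bar f$. Given the indices of the $Z_i$ that fall in $W$, the corresponding $X_i$ are i.i.d.\ with density $\bar\nu/\bar f$. Bernstein's and Hoeffding's inequalities yield
\[
|n_W/(nH^p)-\bar f|\le r^b,\qquad\max_k\big|\hat g_k-g_k[\bar\nu/\bar f]\big|\le r^b,
\]
except on an event of probability at most $C\exp(-cnH^pr^{2b})\le Ce^{-c/r}$. Outside this event, $\sup_W|\hat\eta-\eta|\le Cr^b$. As $Nb\ge1$, the second term is $O(r)$ in mean too. $\Box$

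\subsection{Proof of Proposition~\ref{prop:flat}}
\label{pf:flat}

Let $T=\pi\circ\lambda$, where $\pi$ may be assumed nonconstant. Then $T$ is bounded and Lipschitz, say with constant $\kappa>0$. If $T$ has convex level sets, take $\lambda=T$ and $\pi(t)=t$. Let $\Vc$ be the finite set of critical values of $\pi$.

The preimage of any interval under $\lambda$ is convex. Otherwise, on some segment, $\lambda$ would take an inner value strictly above, or strictly below, both end values. It would then take a common intermediate value on each side of this inner point, which contradicts the convexity of its level sets.

\medskip
\emph{A net of polynomials.} Take $H=1/\lceil n^{1/(2\gamma+p)}\rceil$, define $W$ as in Section~\ref{sec:def}, and let $\|\cdot\|_W$ be the supremum norm on $W$. Set $\delta:=C_1H^\gamma$, with $C_1$ so large that $\theta$ is always within $\delta$ of a polynomial of degree at most $\ell$ on $W$. Note that $nH^p\delta^2\ge c$. Let $\Qc$ be a maximal $\delta$-separated set among the polynomials of degree at most $\ell$ with $\|q\|_W\le\sup|T|+\delta$. Some $q^*\in\Qc$ satisfies $\|q^*-\theta\|_W\le2\delta$. By a volume comparison, a ball of radius $k\delta$ contains at most $(2k+1)^D$ elements of $\Qc$, where $D=\binom{p+\ell}{\ell}$.

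There is a constant $a\in(0,1)$ with the following property. Any $1+2\#\Vc$ polynomials $u_i$ of degree at most $\ell$ satisfy $|u_i|\ge a\|u_i\|_W$ on a common subcube of $W$ of side $aH$. To see this, rescale $W$ to the unit cube, discard the zero polynomials and give norm one to the others. Their product is nonzero, so its norm is bounded below by compactness. At a point where this norm is attained, every factor is bounded below in absolute value. It remains to note that the factors are uniformly Lipschitz.

\medskip
\emph{A test between two polynomials.} Let $q,q'\in\Qc$ satisfy $\Delta:=\|q-q'\|_W\ge32\delta/a^2$. Let $W'$ be the subcube associated with $q-q'$ and with the $q-v$ and $q'-v$, $v\in\Vc$. We construct at most $2\deg\pi$ families $(\Cc_b(z))_{z\in W'}$ of convex subsets of $\Pc$ such that:
\begin{enumerate}[(a)]
\item $|T-q(z)|\le8\delta/a$ on $\Cc_b(z)$;
\item if $\|\theta-q\|_W\le2\delta$, then there is an index $b$ for which $P_z\in\Cc_b(z)$ for all $z\in W'$.
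\end{enumerate}
Suppose first that $\|q-v\|_W\le3\delta/a$ for some $v\in\Vc$. Let the $I_b$ be the connected components of $\{t:|\pi(t)-v|\le5\delta/a\}$, and set $\Cc_b(z):=\lambda^{-1}(I_b)$. Then (a) is clear, and (b) holds because $z\mapsto\lambda(P_z)$ is continuous.

Otherwise, $|q-v|>3\delta$ on $W'$ for every $v\in\Vc$. Let the $I_b$ be the components of $\{\pi'\ne0\}$, and set
\[
\Cc_b(z):=\big\{P\in\Pc:\ \lambda(P)\in I_b,\ \big|T(P)-\delta\lfloor q(z)/\delta\rfloor\big|\le3\delta\big\}.
\]
This set is convex, since $\pi$ is monotone on $I_b$, and (a) holds. If $\|\theta-q\|_W\le2\delta$, then $\theta$ avoids $\Vc$ on $W'$. By continuity, $\lambda(P_z)$ stays in one $I_b$, which gives (b). When $\pi(t)=t$, only this second case occurs, with $I_1=\RR$, and continuity is not used.

Define $\Cc'_{b'}(z)$ in the same way from $q'$. By (a), the $L^1$ distance between $\Cc_b(z)$ and $\Cc'_{b'}(z)$ is at least $(a\Delta-16\delta/a)/\kappa\ge a\Delta/(2\kappa)$. The Hahn--Banach theorem provides a function $\varphi_{b,b',z}$, bounded by $C$, whose expectation is at most $-a\Delta/(4\kappa)$ on the first set and at least $a\Delta/(4\kappa)$ on the second. If one set is empty, a constant function will do. Only finitely many pairs of sets occur as $z$ varies, so this choice can be made measurable in $z$. Put
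\[
S_{b,b'}:=\sum_{i=1}^n\one\{Z_i\in W'\}\,\varphi_{b,b',Z_i}(X_i).
\]
Say that $q'$ beats $q$ if $\max_{b'}\min_bS_{b,b'}>0$, and that $q$ beats $q'$ otherwise. Each pair is tested once, in a fixed order.

If $q=q^*$, take $b$ as in (b). Then $\EE S_{b,b'}\le-cnH^p\Delta$ for all $b'$, and $q^*$ loses only if one of these sums is positive. If $q'=q^*$, there is likewise a $b'$ with $\EE S_{b,b'}\ge cnH^p\Delta$ for all $b$, and $q^*$ loses only if one of these sums is nonpositive. The variances are at most $CnH^p$, and $\Delta\le C$. By Bernstein's inequality, $q^*$ loses with probability at most $Ce^{-cnH^p\Delta^2}\le Ce^{-c\Delta^2/\delta^2}$.

\medskip
\emph{The estimator.} Let $\varrho(q)$ be the largest distance from $q$ to an element that beats it, or zero if there is none. On $W$, let $\tilde\theta$ be a minimizer of $\varrho$ over $\Qc$. If $\tilde\theta$ and $q^*$ have been tested, one of them beats the other, so their distance is at most $\max\{\varrho(\tilde\theta),\varrho(q^*)\}=\varrho(q^*)$. Hence
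\[
\EE\|\tilde\theta-\theta\|_W\le2\delta+32\delta/a^2+\EE\varrho(q^*)\le C\delta+C\delta\sum_{k\ge1}k(2k+1)^De^{-c(k-1)^2}\le C\delta.\qquad\Box
\]

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{pf:lower}

The design is uniform throughout, so that $\nu_z=P_z$. We use two elementary facts. First, if $P_0+tV$ is a density for all $t$ near zero, then $|V|\le CP_0$. Second, let $a\le1$, and suppose that the derivatives of order $i$ of a function are bounded by $Aa^{-i}$ for $0\le i\le\lceil s\rceil$. Then this function is $s$-smooth with constant $CAa^{-s}$, as one sees by treating $|z-z'|\le a$ and $|z-z'|>a$ separately.

\medskip
\emph{A reduction.} Let $\omega:\RR^p\to[0,1]$ be $C^\infty$, supported in $(-1/2,1/2)^p$ and equal to one on $[-1/4,1/4]^p$. Tile $\RR^p$ with cubes $W_k$ of side $H$ and centers $y_k$, and set $\omega_k(z):=\omega((z-y_k)/H)$. By averaging over translations, we can choose the tiling so that $\Lambda(\bigcup_k\{\omega_k=1\})\ge2^{-p}$.

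On each cube that meets $\Zc$, a fair coin chooses between two specifications of $(P_z)_{z\in W_k}$. These may be random, and everything is independent across cubes. Suppose that:
\begin{enumerate}[(A)]
\item every resulting law belongs to $\Mc(\beta,\gamma)$;
\item each specification determines $\theta$ on $W_k$, and the two targets differ by at least $\Delta$ on $\{\omega_k=1\}$;
\item when the other coins are fixed, the two laws of the sample given by one coin are at Kullback--Leibler divergence at most $1/2$.
\end{enumerate}
By Pinsker's inequality, these two laws are at total variation distance at most $1/2$. The Bayes risk at each point of $\{\omega_k=1\}\cap\Zc$ is then at least $\Delta/4$. It follows that $R_n(\beta,\gamma)\ge2^{-p}\Delta/4$.

\medskip
(i) Since $T$ is not constant, it has a nonzero derivative at an inner point $P_0$ of some segment of $\Pc$, in the direction $V$ of this segment. Take $H=n^{-1/(2\gamma+p)}$ and the specifications $P_z=P_0$ and $P_z=P_0+c_0H^\gamma\omega_k(z)V$. For a small constant $c_0$, (A) holds, and (B) holds with $\Delta\ge cH^\gamma$. The divergence is at most $Cc_0^2nH^{p+2\gamma}=Cc_0^2$, which gives (C).

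\medskip
(ii) The previous argument applies to the $P_0$ and $V$ in the definition of a curved functional. We may therefore assume that the second term of $r_n$ is strictly the larger one. Set
\[
r:=r_n,\qquad H:=r^{1/\gamma},\qquad h:=r^{1/(2\beta)},\qquad\eps:=c_0r^{1/2}.
\]
Then $n^2H^ph^pr^2=1$ and $nH^pr^2\to\infty$. Consequently $nh^p\to0$, and $h\le H$ for large $n$.

\begin{lemma}
\label{lem:field}
There is a stationary centered random field $\xi$ on $\RR^p$ with $|\xi|\le1$ and $\EE[\xi(0)^2]>0$, whose derivatives of each order are bounded by deterministic constants. Its restrictions to sets at mutual distances larger than one are independent.
\end{lemma}

\emph{Proof:} We use Mat\'ern's hard-core construction. Attach independent symmetric signs $\sigma_y$ to the points $y$ of a Poisson process of intensity one. Delete every point that has another point within distance $1/4$, and set $\xi(z):=\sum_y\sigma_y\,\omega(4(z-y))$ over the remaining ones. The summands have disjoint supports. The restriction of $\xi$ to a set depends only on the marked process in its $3/8$-neighborhood. $\Box$

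\medskip
For $a$ near zero, put $\bar\chi(a):=\EE\chi(a\xi(0))$. Then $\bar\chi(a)=a^2\tilde\chi(a)$, where $\tilde\chi$ is $C^\infty$ and $\tilde\chi(0)=\chi''(0)\EE[\xi(0)^2]/2\ne0$. With independent copies $\xi_k$ of $\xi$, the two specifications on $W_k$ are
\begin{equation}
P^\xi_z:=Q_{s(z),\chi(s(z))},\quad s(z):=\eps\,\omega_k(z)\,\xi_k(z/h),
\qquad\text{and}\qquad
\bar P_z:=Q_{0,\bar\chi(\eps\omega_k(z))}.
\label{eq:spec}
\end{equation}
Both equal $P_0$ near the boundary of $W_k$. As $Q_{s,t}$ is affine in $(s,t)$, and $\xi$ is centered and stationary, we have the exact identity
\begin{equation}
\EE P_z^\xi=\bar P_z\qquad\text{for every }z.
\label{eq:match}
\end{equation}

Under the first specification, $\theta=T(P_0)$ on $W_k$. Under the second one, $|\theta-T(P_0)|\ge c\eps^2$ on $\{\omega_k=1\}$. This is (B), with $\Delta$ of order $r$.

Whatever the coins and the fields, the derivatives of order $i$ of $\theta-T(P_0)$ are bounded by $C\eps^2H^{-i}$, and those of $P_z-P_0$ by $C\eps h^{-i}$. Since $\eps^2H^{-\gamma}=c_0^2$ and $\eps h^{-\beta}=c_0$, (A) holds when $c_0$ is small.

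To check (C), condition on $Z_1,\dots,Z_n$. The $X_i$ with $Z_i\notin W_k$ are independent of the others, and their law does not depend on the $k$-th coin. Join two design points of $W_k$ when their distance is at most $h$. By Lemma~\ref{lem:field}, under both specifications, the $X_i$ are independent across the connected components of this graph. For a component $S$ of size $j$, the likelihood ratio of the first specification to the second is
\[
\EE_\xi\prod_{i\in S}(1+\zeta_i),\qquad\zeta_i:=\frac{P^\xi_{Z_i}(X_i)}{\bar P_{Z_i}(X_i)}-1 .
\]
Since $|U|,|V|\le CP_0$, we have $|\zeta_i|\le C\eps\le1$ for large $n$. By (\ref{eq:match}), $\EE_\xi\zeta_i=0$. Expanding the product shows that the ratio equals one if $j=1$, and differs from one by at most $2^j(C\eps)^2$ otherwise. The divergence is bounded by the $\chi^2$ divergence. It is thus zero for a singleton, and at most $C4^j\eps^4$ for $j\ge2$.

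Every component has a spanning tree, and there are $j^{j-2}$ trees on $j$ labeled points. The expected number of components of size $j$ is therefore at most
\[
\binom nj\,j^{j-2}\,H^p(2h)^{p(j-1)}\le nH^p\,e^j\,(2^pnh^p)^{j-1}.
\]
Because $nh^p\to0$, the divergence between the two laws of the sample is at most
\[
C\eps^4\,nH^p\sum_{j\ge2}(4e)^j(2^pnh^p)^{j-1}\le C\eps^4n^2H^ph^p=Cc_0^4 .
\]
This gives (C) for a small $c_0$, and (ii) follows.

\medskip
(iii) Let $T(P)=T(Q)\neq T(\bar P)$, where $\bar P=tP+(1-t)Q$ and $0<t<1$. Split $\Zc$ into $n^2$ cells of equal volume. Independently on each cell, set $P_z=P$ with probability $t$, and $P_z=Q$ otherwise. Compare this prior with the law for which $P_z\equiv\bar P$. All these laws have constant targets, so they belong to $\Mc(0,\gamma)$. With probability at least $1/2$, no two design points share a cell, and then the two conditional laws of the sample coincide. Hence $R_n(0,\gamma)\ge|T(P)-T(\bar P)|/4$. $\Box$

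\subsection{Proof of Proposition~\ref{prop:kendall}}
\label{pf:kendall}

All the upper bounds of order $r_n$ follow from Proposition~\ref{prop:upper}. Let $e_0=1$, $e_1(x)=2x-1$, $e_2,\dots$ be the shifted Legendre polynomials on $[0,1]$. The form $B(u,v):=\iint\sgn(x-y)u(x)v(y)\,dx\,dy$ is antisymmetric, and the kernel $g$ in (\ref{eq:tau}) satisfies
\[
g[u\otimes v,\,u'\otimes v']=B(u,u')\,B(v,v').
\]
With $e_{-1}:=0$, we have $\int_0^1\sgn(x-y)e_j(y)\,dy=(e_{j+1}-e_{j-1})(x)/(2j+1)$. Hence $B(e_i,e_j)=0$ unless $|i-j|=1$, and $B(e_{j+1},e_j)=1/\{(2j+1)(2j+3)\}$. This yields the value of $\tau(Q_{s,t})$ stated after (\ref{eq:fgm}).

\medskip
(i) In the family (\ref{eq:fgm}), $Q_{s,s^2}$ is a product density and $Q_{0,t}$ is the FGM density with parameter $t$. Every measure in the statement is therefore curved, with $\chi(s)=s^2$. Along the FGM family, the coefficients of Kendall, Spearman, Blomqvist and Gini are $2t/9$, $t/3$, $t/4$ and $4t/15$. In (\ref{eq:spec}), the conditional copula on $W_k$ is FGM with parameter $0$ or $\bar\chi(\eps\omega_k(z))$. This parameter is $\gamma$-smooth on $\Zc$, so the lower bound holds in the smaller model.

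\medskip
(ii) Set $A(x):=x^2-x$ and
\[
Q_{s,t}(x):=1+s\,e_1(x_1)+\tfrac12\,\big(A+sAe_1+tA^2\big)'(x_1)\,e_1(x_2).
\]
Then $Q_{s,s^2}$ has the FGM copula with parameter $1/2$, the first marginal distribution function $x+sA(x)$, and a uniform second margin. Moreover, $Q_{0,t}$ is a copula density with $\tau(Q_{0,t})=1/9-t/45$. Thus $\tau$ is curved, again with $\chi(s)=s^2$. In (\ref{eq:spec}), the second margin is always uniform, and the copula density on $W_k$ is $Q_{0,0}$ or $\bar P_z$. It is therefore $\gamma$-smooth in $z$.

\medskip
(iii) Let $\Pc$ be the convex set of copula densities. On this set, Spearman's rho is the affine map $12\int x_1x_2P(x)\,dx-3$, which is flat. On the other hand,
\[
Q_{s,t}:=1+s\,(e_3\otimes e_3+e_4\otimes e_4)+t\,e_1\otimes e_1
\]
is a copula density for small $(s,t)$, and $\tau(Q_{s,t})=2t/9+2s^2/63^2$. Kendall's tau is thus curved, and Theorem~\ref{thm:main} gives both rates. $\Box$

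\end{document}
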